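\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newtheorem{theorem}{Theorem}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\begin{document}

\title{Individual regret bounds for Thompson Sampling\\ with product priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a bandit problem with $K$ arms and $n$ rounds, Thompson Sampling has Bayesian regret $O(\sqrt{nK})$ under every prior. We ask whether a product prior can give the same bound on each individual instance. For Gaussian rewards the answer is negative, under mild conditions on the prior mass, and the loss depends on whether the arms share a marginal. With a common marginal the worst-case regret is at least of order $\sqrt{nK\log K}$. Different marginals can do better: we construct a product prior whose worst-case regret is $O(\sqrt{nK}(\log K)^{1/4}(\log\log K)^2)$. For $K\log^4K\le n\le K^{3/2}$ we prove that the exponent $1/4$ is optimal among the product priors under which no value of the mean is neglected by all the arms at once.
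\end{abstract}

\section{Introduction}
We study the following bandit problem. There are $K$ arms and an unknown vector $\theta\in[0,1]^K$, and the rewards of arm $j$ are independent $\mathcal N(\theta_j,1)$ variables. In round $t=1,\dots,n$ the agent pulls an arm $I_t$ and observes its next reward. Let $H_t$ be the history before round $t$, and let $T_j(t)$ be the number of pulls of arm $j$ in the first $t$ rounds. Given a prior on $\R^K$, Thompson Sampling \citep{Tho33} draws $\theta^{(t)}$ from the posterior given $H_t$ and pulls an arm maximizing $\theta_j^{(t)}$, with ties broken uniformly at random. Its individual regret and its worst-case regret are
$$R_n(\theta)=\E\sum_{t=1}^n\Big(\max_j\theta_j-\theta_{I_t}\Big),\qquad R_n^*=\sup_{\theta\in[0,1]^K}R_n(\theta).$$
Throughout, the prior is a product $\lambda_1\otimes\dots\otimes\lambda_K$ of probability measures on $\R$. These may be singular, and they may be tuned to $n$ and $K$.

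\medskip
The minimax regret over all policies is of order $\sqrt{nK}$ \citep{ACFS02,AB09}. Sharpening a bound of \cite{RVR14}, \cite{BL13} proved for bounded rewards that the regret of Thompson Sampling, averaged over its own prior, is at most $14\sqrt{nK}$. They point out that an averaged bound of this kind does not control $R_n(\theta)$, in contrast with the $O(\sqrt{nK\log n})$ bound of \cite{AG13} for the Beta prior. For a Gaussian prior, \cite{AG17} obtained an individual bound of order $\sqrt{nK\log K}$ and showed that it is tight for that prior. To our knowledge no product prior was known to give a better rate. The rate $\sqrt{nK}$ has been reached by modifying the algorithm, either by clipping the samples \citep{JXSXG21} or by replacing most of them with empirical means \citep{JXXA22,JYXX23}. \cite{JXSXG21} suggest that the lower bound of \cite{AG17} may fail for other priors, and the prior is known to matter in related questions \citep{HT14,LL16}. It is therefore natural to ask how close the unmodified algorithm can come to an individual version of the bound of \cite{BL13}, if we are free to choose the marginals.

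\medskip
We first show, in Section \ref{sec:iid}, that nothing is gained as long as the marginals are equal. Every common marginal that gives mass at least $e^{-\sqrt{n/K}}$ to $[1/4,3/4]$ has $R_n^*\ge c\sqrt{nK\log K}$.

Our main result is that unequal marginals do help, although the class of instances is symmetric in the arms, and that they remove half of the exponent of $\log K$. Say that an interval $I$ is \emph{charged} if $\lambda_j(I)\ge K^{-1/3}$ for at least one arm $j$. For large $K$ and $K\log^4K\le n\le K^{3/2}$ we prove that
$$c\sqrt{nK}\,(\log K)^{1/4}\ \le\ \inf R_n^*\ \le\ C\sqrt{nK}\,(\log K)^{1/4}(\log\log K)^2,$$
where the infimum is over the product priors that charge every subinterval of $[1/4,3/4]$ of length $\sqrt{K/n}$. A single charged subinterval already forces a factor $(\log K)^{1/6}$. The lower bounds are proved in Section \ref{sec:lower}. The prior is constructed in Section \ref{sec:upper}, and its guarantee holds for all $n\ge K\log^4K$.

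We do not determine the power of $\log\log K$. Nor do we know whether the lower bound with exponent $1/4$ holds without the mass condition, or for $n>K^{3/2}$. The results concern rates as $K$ grows, and the constants are far too large for the construction to be of practical use.

\medskip
We end with some notation and three standard facts. The letters $c,C$ denote positive numerical constants, and $K$ is always assumed to exceed a numerical constant. We write
$$\delta=\sqrt{K/n},\qquad L=\log K,\qquad \ell=\log\log K.$$
Let $Z_{j,T}$ be the sum of the first $T$ centered rewards of arm $j$. If this arm has mean $x$, then its posterior after $T$ pulls is
$$Q^x_{j,T}(dy)\propto\Lambda_T(y)\,\lambda_j(dy),\qquad \Lambda_T(y)=\exp\big((y-x)Z_{j,T}-T(y-x)^2/2\big).$$
We drop the index $j$ when it is clear. Given $H_t$, the coordinates of $\theta^{(t)}$ are independent. For Gaussian, and more generally $1$-sub-Gaussian, rewards $\Lambda_T(y)$ is a nonnegative supermartingale. Ville's inequality gives
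\begin{equation}\label{eq:max}
\P\big(\exists T\le S:\pm Z_T\ge z\big)\le e^{-z^2/(2S)},\qquad \P\big(\exists T\ge S:\pm Z_T\ge zT\big)\le e^{-Sz^2/2},
\end{equation}
and the bound on the moment generating function gives
\begin{equation}\label{eq:ratio}
\E\big[\Lambda_T(y)/\Lambda_T(y')\big]\le e^{-T(y'-y)(x-y')}\qquad\text{for }y\le y'\le x.
\end{equation}
Finally let $M_t=\max_j\theta^{(t)}_j$ and $B(v)=\#\{t\le n:M_t<v\}$. For every arm $k$,
\begin{equation}\label{eq:AG}
\E\big[B(v)\mid (Z_{k,T})_T\big]\le\sum_{T=0}^{n-1}\frac{Q^{\theta_k}_{k,T}((-\infty,v))}{Q^{\theta_k}_{k,T}([v,\infty))}.
\end{equation}
This is the argument of [Lemma 1, \cite{AG13}]. In a given round, let $p$ be the probability that the sample of arm $k$ is at least $v$, and $q$ the probability that all other samples are below $v$. Then $M_t<v$ has probability $(1-p)q$, while arm $k$ is pulled with probability at least $pq$. Summing over rounds gives \eqref{eq:AG}.

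\section{Lower bound for identical marginals}\label{sec:iid}
We begin by extending the lower bound of \cite{AG17} to almost any common marginal.

\begin{theorem}\label{th:iid}
Let $n\ge K\log K$, and suppose that $\lambda([1/4,3/4])\ge e^{-\sqrt{n/K}}$. Then Thompson Sampling with prior $\lambda^{\otimes K}$ satisfies
$$R_n^*\ge c\sqrt{nK\log K}.$$
\end{theorem}

In particular the bound holds for all large $n$ whenever $\lambda$ is fixed and gives positive mass to $[1/4,3/4]$. As in \cite{AG17}, the regret arises because the best arm must beat the maximum of $K-1$ independent samples. For a general prior the samples need not be close to the true means, so both the best arm and the location of the means must be chosen according to the prior.

\begin{proof}
The proof has three steps. The first two apply to any product prior and will be used again in Section \ref{sec:lower}. They assume that $\Delta$ satisfies
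\begin{equation}\label{eq:hyp}
\delta\le\Delta\le10^{-3}\qquad\text{and}\qquad R_n^*\le\gamma n\Delta,\quad\text{where }\gamma=10^{-20}.
\end{equation}
Put $m=n\Delta^2/K\ge1$, and fix a multiple $\tau$ of $8$ with $\frac12 10^{-4}\le\tau\Delta^2\le10^{-4}$. All instances are run with the same noise $(Z_{j,T})$, and $J$ denotes an independent uniformly random arm.

\step{Step 1: choice of the best arm.}
Let $d\ge\Delta$ and $[x,x+d]\subset[0,1]$. Consider an instance in which one arm $i$ has mean $x+d$ and the others have mean $x$. Let $b=x+3d$, and let $p_j$ be the current posterior mass of $(b,\infty)$ for arm $j$. Call round $t$ \emph{calm} if
$$\sum_{j\ne i}p_j\le\frac12\qquad\text{and}\qquad\P(I_t=j\mid H_t)\ge\frac{p_j}{16}\quad\text{for all }j\neq i.$$
We show that $i$ can be chosen so that
\begin{equation}\label{eq:calm}
\E\,\#\{t\le n:\ t\text{ is not calm}\}\le8\epsilon n,\qquad\text{where }\epsilon=\sqrt{\gamma\Delta/d}.
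\end{equation}
The resulting instance is denoted by $\theta(x,d)$.

Let $\nu_j$ be the probability measure proportional to $\ind\{y>b\}\exp(-2\epsilon n(y-x-2d)^2)\lambda_j(dy)$, and let $b_j$ be a median of $\nu_j$. If $\lambda_j((b,\infty))=0$, put $b_j=b$. Choose $i$ to minimize $b_i$.

By \eqref{eq:hyp}, the other arms receive at most $\epsilon^2n$ pulls in expectation. Let $E$ be the event that they receive at most $\epsilon n$ pulls and that $|Z_{j,T}|\le\epsilon nd$ for all $j$ and all $T\le n$. Since $\epsilon^2nd^2\ge\gamma Kd/\Delta$, Markov's inequality and \eqref{eq:max} give
$$\P(E^c)\le\epsilon+2Ke^{-\gamma Kd/(2\Delta)}\le2\epsilon.$$
On $E$, in a round $t>5\epsilon n+1$, arm $i$ has been pulled at least $4\epsilon n$ times. For $y>b$ the derivative of $\log\Lambda_T(y)$ is then
\begin{align*}
Z_{i,T}-T(y-x-d)&\le-4\epsilon n(y-x-2d)&&\text{for arm }i,\\
Z_{j,T}-T(y-x)\ge-\epsilon n(y-x+d)&\ge-4\epsilon n(y-x-2d)&&\text{for }j\ne i.
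\end{align*}
Hence, conditionally on $(b,\infty)$, the posterior of arm $i$ is stochastically smaller than $\nu_i$ and that of arm $j\neq i$ is stochastically larger than $\nu_j$. Given $H_t$, we thus have $\theta_i^{(t)}\le b_i$ with probability at least $1/2$, and $\{\theta_j^{(t)}\ge b_i,\ \theta_j^{(t)}>b\}$ with probability at least $p_j/2$. Allowing a factor $1/2$ for ties,
$$\P(I_t\ne i\mid H_t)\ge\frac14\Big(1-e^{-\sum_{j\ne i}p_j/2}\Big),\qquad \P(I_t=j\mid H_t)\ge\frac{p_j}8\Big(1-\sum_{k\ne i}p_k\Big).$$
Such a round is therefore calm unless $\P(I_t\ne i\mid H_t)>1/20$, which happens in at most $20\epsilon^2n$ rounds in expectation. As $2\epsilon n+5\epsilon n+1+20\epsilon^2n\le8\epsilon n$, this proves \eqref{eq:calm}.

\step{Step 2: a typical arm stops after between $\tau$ and $n/K$ pulls.}
Say that arm $j$ \emph{stops at} $(x,T)$ if
$$Q^x_{j,T}\big((x+3\Delta,\infty)\big)\le50/K.$$
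This property depends only on $\lambda_j$ and on the noise of arm $j$. Let $x\in[0,1-2\Delta]$ and run the algorithm on $\theta(x,\Delta)$. We claim that for some deterministic $t\le10^{-5}n$, writing $T=T_J(t-1)$,
\begin{equation}\label{eq:stop}
\P\big(J\ne i,\ \ \tau\le T\le n/K,\ \ J\text{ stops at }(x,T)\big)\ge0.95.
\end{equation}
By \eqref{eq:calm}, some round $t\in[\frac1210^{-5}n,10^{-5}n]$ is calm with probability at least $0.999$. In a calm round at most $K/100$ arms $j\ne i$ have $p_j>50/K$. Also, at most $10^{-5}K$ arms have $T_j(t-1)>n/K$.

For the event $F=\{T_j(t-1)<\tau\}$, with $j\neq i$, we use the usual change of measure \citep{LR85}. Raise the mean of arm $j$ to $x+2\Delta$. In the new instance $F$ entails a loss of at least $10^{-6}n\Delta$, so it has probability at most $10^6\gamma$. Now $F$ depends on arm $j$ only through its first $\tau$ rewards. By Pinsker's inequality its probabilities in the two instances differ by at most $\Delta\sqrt\tau\le0.01$. Adding up the failure probabilities gives \eqref{eq:stop}.

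\step{Step 3: choice of the level $x$.}
Now let all marginals equal $\lambda$. Take $\Delta=a\delta\sqrt L$ for a small numerical constant $a$, and suppose that \eqref{eq:hyp} holds. Let $\beta=16/\delta$, and let $y_0$ maximize $e^{\beta y}\lambda([y-\Delta,y])$ over $y\in\{3/4-k\Delta:k\ge0\}$. The interval $[1/4,3/4]$ is covered by at most $1/\Delta$ of these windows, all with $y\ge1/4$. The maximum is therefore at least $e^{\beta/4}\Delta e^{-1/\delta}\ge e^{\beta/8}$, which forces $y_0\ge1/8$. With $W=[y_0-\Delta,y_0]$ we have
\begin{equation}\label{eq:record}
\lambda(W-k\Delta)\le e^{\beta k\Delta}\lambda(W)\qquad\text{for all integers }k\ge0.
\end{equation}
Put $x=y_0-5\Delta$. By \eqref{eq:stop} and \eqref{eq:max}, with positive probability some arm stops at $(x,T)$ for a $T\in[\tau,n/K]$ such that $|Z_T|\le10^3\Delta T$. Fix such an outcome. On $W$ we have $\Lambda_T\ge e^{-Cm}$. For $y\in W-k\Delta$ and $u=y-x$ we have $k\Delta\le5\Delta+|u|$, and so
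$$\beta k\Delta+\log\Lambda_T(y)\le5\beta\Delta+\frac{(\beta+10^3\Delta T)^2}{T}-\frac{Tu^2}4\le Cm-\frac{\tau u^2}{4}.$$
Summing over $k$ and using \eqref{eq:record} gives $\int_{y\le y_0}\Lambda_T\,d\lambda\le e^{Cm}\lambda(W)$. Since $(x+3\Delta,\infty)$ contains both $W$ and $(y_0,\infty)$, we conclude that $50/K\ge e^{-Cm}=K^{-Ca^2}$. This is false for small $a$, so $R_n^*>\gamma n\Delta$.
\end{proof}

\section{Lower bounds for arbitrary marginals}\label{sec:lower}
When the marginals differ there may be no window at which \eqref{eq:record} holds for many arms. The following weaker bounds remain true.

\begin{theorem}\label{th:lower}
Let $K\log^4K\le n\le K^{3/2}$, and consider Thompson Sampling with a product prior.
\begin{enumerate}
\item[(i)] If some subinterval of $[1/4,3/4]$ of length $\delta$ is charged, then $R_n^*\ge c\sqrt{nK}(\log K)^{1/6}$.
\item[(ii)] If all such subintervals are charged, then $R_n^*\ge c\sqrt{nK}(\log K)^{1/4}$.
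\end{enumerate}
\end{theorem}

Here $\delta\ge K^{-1/4}$. Thus (i) applies if one marginal gives mass $K^{-1/12}$ to $[1/4,3/4]$, and (ii) applies if one marginal has density at least $K^{-1/12}$ there. The other $K-1$ marginals are unrestricted.

The idea is that small regret imposes two requirements on a typical arm. Its posterior must keep mass of about $1/K$ near its mean while it is being explored, and must later put mass at most about $1/K$ slightly above its mean. We show that one marginal cannot meet these requirements at three nearby values of the mean.

\begin{proof}
Take $\Delta=a\delta L^{1/6}$ in case (i) and $\Delta=a\delta L^{1/4}$ in case (ii), where $a$ is a small numerical constant. We suppose that \eqref{eq:hyp} holds and reach a contradiction in four steps. The notation is that of the previous proof, and $\ell^2\le m\le\sqrt L$. For a given arm and level $x$ put
$$r_T=Q^x_T\big([x-3\Delta,\infty)\big).$$
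Say that the arm \emph{reaches} $(x,S)$ if $\sum_{T<S}1/r_T\le n/128$. Call it \emph{regular} if $|Z_T|\le\ell\sqrt T$ for all $T\le n$. Applying \eqref{eq:max} to dyadic blocks shows that an arm is irregular with probability at most $CLe^{-\ell^2/4}\le0.01$.

\step{Step 1: a typical arm reaches the point where it stops.}
Suppose that $[x-2\Delta,x-\Delta]$ contains an interval $I$ charged by arm $k$. We claim that
\begin{equation}\label{eq:reach}
\P\big(J\text{ is regular, and reaches and stops at }(x,T)\text{ for some }T\in[\tau,n/K]\big)\ge0.9.
\end{equation}
Run the algorithm on $\theta(x,\Delta)$, in which arm $k$ has mean at least $x$. Jensen's inequality gives $(\int_I\Lambda_T\,d\lambda_k)^{-1}\le\lambda_k(I)^{-2}\int_I\Lambda_T^{-1}d\lambda_k$. Together with \eqref{eq:AG} and \eqref{eq:ratio}, this yields
$$\E B(x-3\Delta)\le\frac1{\lambda_k(I)}\sum_{T\ge0}e^{-T\Delta^2}\le\frac{2K^{1/3}}{\delta^2}\le2K^{5/6}.$$
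So with probability at least $1-2K^{-1/6}$, arm $J$ is never pulled with a sample below $x-3\Delta$. Let $t$ be as in \eqref{eq:stop}. On this event, and for $J\neq i$,
$$\sum_{T<T_J(t-1)}\frac1{r_T}\le\sum_{t'<t}\frac{\ind\{\theta_J^{(t')}\ge x-3\Delta\}}{r_{T_J(t'-1)}},$$
with the convention $0/0=0$. Given $J\ne i$, the right-hand side has mean at most $t\le10^{-5}n$. It exceeds $n/128$ with probability less than $0.01$, and \eqref{eq:reach} follows from \eqref{eq:stop}.

\step{Step 2: the mass $r_T$ is not always far above $x$.}
For an integer $k\ge0$ such that $2^k\tau\le n/K$, define
\begin{equation}\label{eq:param}
S=2^k\tau,\qquad f=\frac{2^{-k/8}}{20},\qquad d=\frac{n\Delta}{KSf^2}=\frac{m}{S\Delta f^2}.
\end{equation}
These definitions imply
\begin{equation}\label{eq:sizes}
f\ge\frac1L,\qquad d\ge\frac\Delta{f^2},\qquad Sd^2\ge m\ge\ell^2\ge\log\frac n{KS},\qquad \frac d{f^2}\le Cm\Delta\le\frac CL.
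\end{equation}
Let $x\in[0,0.9]$. Call an arm \emph{blind} at $(x,S)$ if it reaches $(x,S)$ and $Q^x_T((x+3d,\infty))\ge r_T/2$ for all $T<S/8$. We claim that
\begin{equation}\label{eq:blind}
\P\big(J\text{ is blind at }(x,S)\big)\le f/2.
\end{equation}
This time we run the algorithm on $\theta(x,d)$. Fix a suboptimal arm $j$, and condition on a noise sequence for which it is blind. In a calm round with $T_j(t-1)=T<S/8$, it is pulled with probability at least $r_T/32$. The expected number of such rounds is therefore at most $32\sum_{T<S/8}1/r_T\le n/4$. Hence, with conditional probability at least $1/2$, either $T_j(n)\ge S/8$ or more than $n/2$ rounds are not calm. The suboptimal arms receive at most $\gamma n\Delta/d$ pulls in expectation, so Markov's inequality and \eqref{eq:calm} give
$$\P(J\text{ is blind})\le\frac1K+2\Big(\frac{8\gamma n\Delta}{KSd}+16\sqrt{\gamma\Delta/d}\Big)\le\frac1K+16\gamma f^2+32\sqrt\gamma\,f\le\frac f2.$$

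\step{Step 3: three levels cannot be close.}
This step is deterministic. Consider a regular arm that reaches $(x,S)$ and is not blind there. Suppose that it stops at $(x-D,T)$ and at $(x-D',T')$, where $D\ge7d$, $D'\ge22D$ and $T,T'\in[S,n]$. We show that
\begin{equation}\label{eq:three}
300\,(T+T')D'^2\ge\log(K/200).
\end{equation}

We first find posterior mass in $W=[x-3\Delta,x+3d]$. Since the arm is not blind, some $S_1<S/8$ satisfies $Q^x_{S_1}((x+3d,\infty))\le Q^x_{S_1}(W)$. Since it reaches $(x,S)$, some $S_2\in[S/4,S/2)$ satisfies $r_{S_2}\ge32S/n$. Up to an additive constant, the logarithm of $dQ^x_{S_2}/dQ^x_{S_1}$ at $y=x+u$ is
$$u(Z_{S_2}-Z_{S_1})-(S_2-S_1)u^2/2.$$
As $|Z_{S_2}-Z_{S_1}|\le2\ell\sqrt S\le2Sd$, this is at most $16Sd^2$ everywhere and at least $-9Sd^2$ on $W$. Thus $Q^x_{S_2}((x+3d,\infty))\le e^{25Sd^2}Q^x_{S_2}(W)$, and by \eqref{eq:sizes}
\begin{equation}\label{eq:near}
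Q^x_{S_2}(W)\ge\tfrac12r_{S_2}e^{-25Sd^2}\ge K^{-1}e^{-26Sd^2}.
\end{equation}

Next we show that $Q_T^{x-D}$ gives mass at least $1/2$ to $U=[x-21D,x+19D]$. Up to an additive constant, the logarithm of $dQ^{x-D}_T/dQ^x_{S_2}$ at $y=x-D+u$ is
$$\psi(u)=uZ_T-Tu^2/2-(u-D)Z_{S_2}+S_2(u-D)^2/2.$$
Here $S_2\le T/2$ and $|Z_T|,|Z_{S_2}|\le\ell\sqrt T\le TD$. On $W$ we have $0\le u\le2D$, so $\psi\ge-5TD^2$. Outside $U$ we have $|u|>20D$, so
$$\psi(u)\le T\Big(-\frac{u^2}4+\frac52D|u|+\frac54D^2\Big)\le-48TD^2.$$
The set $W$ lies above $x-D+3\Delta$, and hence $Q_T^{x-D}(W)\le50/K$. With \eqref{eq:near} we obtain
$$Q_T^{x-D}(U^c)\le e^{-43TD^2}\,\frac{Q_T^{x-D}(W)}{Q^x_{S_2}(W)}\le50e^{-42TD^2}\le\frac12.$$
In the same way $Q_{T'}^{x-D'}$ gives mass at least $1/2$ to $U'=[x-21D',x+19D']$, which contains $U$.

On $U'$, the log-likelihoods defining these two posteriors oscillate by at most $300TD'^2$ and $300T'D'^2$ respectively. Therefore
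$$Q_{T'}^{x-D'}(U)\ge Q_{T'}^{x-D'}(U')\,\frac{Q_T^{x-D}(U)}{Q_T^{x-D}(U')}\,e^{-300(T+T')D'^2}\ge\frac14e^{-300(T+T')D'^2}.$$
But $U$ lies above $x-D'+3\Delta$, so the left-hand side is at most $50/K$. This proves \eqref{eq:three}.

\step{Step 4: finding three close levels.}
In case (i), choose $x$ such that $[x-2\Delta,x-\Delta]$ contains the charged interval, and take $k=0$ in \eqref{eq:param}. Apply \eqref{eq:reach} and \eqref{eq:blind} at $x$, and \eqref{eq:stop} at $x-7d$ and at $x-154d$. These levels are admissible by \eqref{eq:sizes}. With positive probability, arm $J$ satisfies the assumptions of Step 3 with $D=7d$, $D'=154d$ and $T,T'\le n/K$. Since $d\le Cm\Delta$, inequality \eqref{eq:three} gives $L\le Cm^3=Ca^6L$. This is false for small $a$.

In case (ii), draw $x$ uniformly from $X=\Delta\Z\cap[1/3,2/3]$, independently of everything else. Then \eqref{eq:reach} holds for each value of $x$. Since $\sum_{k\ge0}2^{-k/8}/20<0.9$, there is a $k$ for which the event in \eqref{eq:reach} occurs with some $T\in[S,2S)$ with probability at least $f$. Fix this $k$. Call a level $x$ \emph{good} for an arm if the arm reaches $(x,S)$, is not blind there, and stops at $(x,T)$ for some $T\in[S,2S)$. By \eqref{eq:blind}, there exist an arm and a regular noise sequence for which a fraction at least $f/2$ of $X$ is good.

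Let $x_1<\dots<x_p$ be a maximal set of good levels with gaps at least $7d$. Each $x_r$ is within $7d$ of at most $15d/\Delta$ points of $X$, and $|X|\ge1/(4\Delta)$. Hence $p\ge f/(120d)$. Let $q=\lceil1600/f\rceil$, so that $p\ge2q$ by \eqref{eq:sizes}. We have
$$\sum_{r=q+1}^p\Big(x_r-x_{r-1}+\frac{x_r-x_{r-q}}q\Big)\le2,$$
so one of the terms is at most $4/p\le480d/f$. For this $r$ put $x=x_r$, $D=x_r-x_{r-1}$ and $D'=x_r-x_{r-q}$. Then
$$7d\le D\le480d/f,\qquad 22D\le7dq\le D'\le10^6d/f^2.$$
Step 3 applies with $T,T'<2S$ and gives
$$L\le\frac{CSd^2}{f^4}=\frac{Cm^2}{S\Delta^2f^8}\le Cm^2=Ca^4L.$$
This is again false for small $a$.
\end{proof}

\section{A nearly optimal product prior}\label{sec:upper}
We now construct a prior that nearly attains the bound of Theorem \ref{th:lower}(ii). With a flat prior, an arm with gap $\eta$ needs about $L/\eta^2$ pulls before its chance of beating the best mean falls below $1/K$. Our aim is to make this happen much earlier.

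Each marginal is supported on a grid of mesh $\eta$. It has heavy atoms, called \emph{peaks}, at spacing $h\approx\eta\sqrt L$, and very light atoms between them. The light weights are tuned so that the posterior mass at or above the empirical mean always stays somewhat larger than $1/K$. During one short window, after roughly $L/h^2$ pulls, the mass strictly above the empirical mean is much smaller than $1/K$. The best arm gets through this window, whereas a suboptimal arm is held there. The window comes late when the mean is just below a peak, so we shift the grids of the different arms to make this rare on every instance. Ignoring powers of $\ell$, the regret is then $n\eta+KL/h$, which is minimized by $\eta\approx\delta L^{1/4}$. Figure \ref{fig:prior} gives the definition.

\begin{figure}[h!]
\centering
\fbox{\begin{minipage}{0.94\textwidth}
Let $N=\lfloor\sqrt L/\ell\rfloor$, $\ \eta=\delta L^{1/4}\ell^2$, $\ h=N\eta$, $\ \kappa=K^{-1/4}$ and $L_0=L-10\ell$.

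\smallskip
Put $G_N=\kappa$, and for $i=N-1,\dots,2$ let
$$G_i=\min\Big\{\frac{L_0+G_w}{1-(w-i)^2/i^2}\ :\ w\in\Z,\ i<w\le\min(N,2i-1)\Big\}.$$
Put $G_1=G_2$ and $G_0=0$. For $k\in\Z$ and $0\le i<N$ let $g(kN-i)=k\kappa-G_i$.

\smallskip
The marginal $\lambda_j$ gives mass proportional to $e^{g(y)}$ to the point $jh/K+\eta y$, for each integer $y$ with $-N\le y\le N\lceil1/h\rceil$. Its peaks are the atoms with $y\in N\Z$.
\end{minipage}}
\caption{\label{fig:prior}A product prior with shifted peaks.}
\end{figure}

\begin{theorem}\label{th:upper}
Let $n\ge K\log^4K$. Thompson Sampling with the prior of Figure \ref{fig:prior} satisfies
$$R_n^*\le C\sqrt{nK}\,(\log K)^{1/4}(\log\log K)^2.$$
If also $n\le K^{3/2}$, this prior charges every subinterval of $[1/4,3/4]$ of length $\delta$.
\end{theorem}

The proof uses the reward distributions only through their moment generating functions. The same policy therefore satisfies the same bound for all $1$-sub-Gaussian rewards with means in $[0,1]$.

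\begin{proof}
We show in four steps that $R_n^*\le Cn\eta$. Note that $h\le1/L$ and $K\sqrt L\,\ell^4/\eta=n\eta$. When discussing arm $j$ we use its \emph{grid coordinates}, in which the point $jh/K+\eta y$ is called $y$, and we measure $T$ pulls by $s=T\eta^2/2$. If the empirical mean is $x$, the posterior is
$$P_{s,x}(y)\propto e^{\phi(y)},\qquad\phi(y)=g(y)-s(y-x)^2.$$
It is stochastically increasing in $x$.

\step{Step 1: size of the weights.}
We claim that
\begin{equation}\label{eq:G}
L_0\le G_{N-1}\le\dots\le G_1\le CL\ell^2.
\end{equation}
The first inequality is clear. For $3\le i<N$, let $w$ attain the minimum defining $G_{i-1}$. If $w=i$, then $G_{i-1}\ge G_i$ directly. Otherwise $w$ is also admissible for $G_i$, with a larger denominator, and the same inequality holds.

For the last inequality, start at $i=2$ and repeatedly move from $i$ to $w=\min(N,i+\max(1,\lfloor i/\ell\rfloor))$. Every move but the last multiplies $i$ by at least $1+1/(2\ell)$, so there are at most $2\ell^2$ moves. The ratios $(w-i)^2/i^2$ are at most $\min(1/4,i^{-2}+\ell^{-2})$, and their sum is at most $3$. Unrolling the recursion gives $G_2\le e^6(2\ell^2L_0+\kappa)$.

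It follows that $\kappa y/N-G_1\le g(y)\le\kappa y/N$, with equality on the right at the peaks. Moreover the atoms between two consecutive peaks together weigh less than the upper peak. If $n\le K^{3/2}$, then $h\ge\delta\ge\kappa$, so each peak has prior mass at least $ch\ge K^{-1/3}$. The peaks of all the arms together form a grid of mesh $h/K\le\delta$. This proves the second assertion of the theorem.

\step{Step 2: two properties of the posterior.}
Let $x=kN-i$ be an atom, with $0\le i<N$. The first property is that
\begin{equation}\label{eq:opt}
\frac{P_{s,x}((-\infty,x))}{P_{s,x}([x,\infty))}\le KL^{-9}\qquad\text{for all }s\ge1.
\end{equation}
For $i\ge2$ put $s_i=G_i/i^2$, so that $s_i\ge L_0/N^2\ge\ell^2/2$. The second property is that, for $i\ge 2$,
\begin{equation}\label{eq:window}
P_{s,x}((x,\infty))\le K^{-1}e^{-\ell^2/10}\qquad\text{if }\ \frac{s_i}{4i^2}\le s-s_i\le\frac{s_i}{2i^2}.
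\end{equation}
To prove them, translate by $kN$ and subtract $k\kappa$ from $g$, so that $x=-i$.

For \eqref{eq:opt}, let $i<w\le N$. If $w\ge2i$, then $\phi(-w)\le\phi(0)$. If $w<2i$, the definition of $G_i$ gives
\begin{equation}\label{eq:bellman}
s_i\big(i^2-(w-i)^2\big)\le L_0+G_w.
\end{equation}
This implies $\phi(-w)\le L_0+\phi(0)$ for $s\le s_i$, and $\phi(-w)\le L_0+\phi(-i)$ for $s\ge s_i$. For $y<-N$ we have $\phi(y)\le\phi(-N)-s(y+N)^2$. The ratio in \eqref{eq:opt} is thus at most $(N+1)e^{L_0}\le KL^{-9}$.

For \eqref{eq:window}, take $w$ with equality in \eqref{eq:bellman}, and write $s=s_i+\sigma$. Then
$$\phi(-w)=L_0-G_i-\sigma(w-i)^2,\qquad\phi(0)=-G_i-\sigma i^2.$$
By \eqref{eq:G}, $\phi(y)\le-G_i-s$ for $-i<y<0$. Consequently
\begin{align*}
\phi(y)-\phi(-w)&\le-L_0-s+\sigma i^2\le-L_0-s_i/2\qquad\text{for }-i<y<0,\\
\phi(0)-\phi(-w)&=-L_0-\sigma\big(i^2-(w-i)^2\big)\le-L_0-L_0/(4N^2).
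\end{align*}
Both bounds are at most $-L_0-\ell^2/8$. For $y>0$ we have $\phi(y)\le\phi(0)+\kappa y-sy^2\le\phi(0)-y$. Hence $P_{s,x}((x,\infty))\le(N+1)e^{-L_0-\ell^2/8}$, which gives \eqref{eq:window}.

\step{Step 3: the largest sample is rarely too small.}
Work in the grid coordinates of a best arm. Let $\mu$ be its mean, and put $b=\lfloor\mu\rfloor-1$. We first prove that
\begin{equation}\label{eq:low}
\E B(b)\le nL^{-5}.
\end{equation}
If the arm has no atom below $b$, then $B(b)=0$. Otherwise let $y_0$ be the first peak at or above $\mu$, and let $s_0=L/(8N^2)\ge\ell^2/8$. Let $F$ be the event that
\begin{enumerate}
\item[(a)] the empirical mean is at least $\mu-1$ whenever $s\ge s_0$;
\item[(b)] $\sum_{y<b}e^{g(y)}\Lambda_T(y)\le L^6\sum_{y<b}e^{g(y)}$ for all $T$;
\item[(c)] $\Lambda_T(y_0)\ge K^{-1/4}$ whenever $s\le s_0$.
\end{enumerate}
Condition (a) fails with probability at most $e^{-s_0}$ by \eqref{eq:max}, and (b) with probability at most $L^{-6}$ by Ville's inequality. For $s\le s_0$ we have $\log\Lambda_T(y_0)\ge\eta(y_0-\mu)Z_T-L/8$, so (c) fails with probability at most $e^{-L/32}$ by \eqref{eq:max}. Thus $\P(F^c)\le2L^{-6}$.

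On $F$ we bound the terms of \eqref{eq:AG} with $v=b$. By Step 1, $\sum_{y<b}e^{g(y)}\le4e^{g(y_0)}/\kappa$, so the terms with $s\le s_0$ are at most $4L^6\sqrt K\le KL^{-9}$. The terms with $s_0\le s\le L^2$ are at most $KL^{-9}$, by \eqref{eq:opt} and stochastic monotonicity. For $s\ge L^2$, comparison with the atom $b$ gives the bound $\sum_{k\ge1}e^{G_1-sk^2}\le e^{-s/2}$. Since $K/\eta^2\le n$, we obtain
$$\E B(b)\le2nL^{-6}+\frac{3L^2}{\eta^2}KL^{-9}+\frac C{\eta^2}\le nL^{-5}.$$

For larger deviations, let $y_1$ be the largest multiple of $N$ not exceeding $\mu-N$. If $y_1$ is not an atom, then $M_t>y_1$ always. Otherwise we integrate \eqref{eq:AG} over $v<y_1-N$, keep only the peak $y_1$ in the denominator, and apply \eqref{eq:ratio}:
$$\E\sum_{t=1}^n(y_1-N-M_t)_+\le\sum_{y<y_1-N}(y_1-y)e^{g(y)-g(y_1)}\sum_{T\ge0}e^{-Th^2}\le\frac{CN}{\kappa^2h^2}.$$
Now $(\mu-M_t)_+\le2+3N\ind\{M_t<b\}+(y_1-N-M_t)_+$. Returning to the original coordinates, with $\theta^*=\max_j\theta_j$, we get
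\begin{equation}\label{eq:under}
\E\sum_{t=1}^n(\theta^*-M_t)_+\le2n\eta+3hnL^{-5}+C\sqrt K/h\le Cn\eta.
\end{equation}

\step{Step 4: suboptimal arms are held in their window.}
Let $\Delta_j=\theta^*-\theta_j$. The arms with $\Delta_j\le100\eta$ contribute at most $100n\eta$ to the regret. By \eqref{eq:under}, the rounds with $M_t<\theta^*-\Delta_{I_t}/2$ contribute at most $Cn\eta$. To treat the remaining rounds, fix an arm $j$ with $d=\Delta_j/\eta>100$, and let $\mu$ now be its mean in its own grid coordinates. We must count the pulls in which its sample is at least $\mu+d/2$. Put
$$(s_*,\Gamma)=\big(100L/(Nd),\,0\big)\ \text{ if }d\ge8N,\qquad(s_*,\Gamma)=(L^2,G_1)\ \text{ if }d<8N.$$

\emph{Pulls with $s\ge s_*$.} Choose an atom $y_0\in[\mu,\mu+d/8]$, and take it to be a peak if $d\ge8N$. If the empirical mean is $\mu+d/8$, then for an atom $y=\mu+r$ with $r\ge d/2$,
$$\phi(y)-\phi(y_0)\le\Gamma+\kappa r/N-sr^2/2\le\Gamma-sr^2/4.$$
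The posterior mass of these atoms is thus at most $de^{\Gamma-sd^2/16}\le1/(Kd)$. The same holds for any smaller empirical mean. The expected number of pulls that we must count is therefore at most
$$\frac n{Kd}+\sum_{T\ge1}e^{-T\Delta_j^2/128}\le\frac n{Kd}+\frac{128}{\Delta_j^2}.$$
Summed over all arms, their contribution to the regret is at most $n\eta+2K/\eta\le3n\eta$.

\emph{Pulls with $s<s_*$, when $d\ge8N$.} There are at most $2s_*/\eta^2+1$ of these. They cost at most $200L/h+1$ for each arm, and at most $Cn\eta$ in total.

\emph{Pulls with $s<s_*$, when $d<8N$.} The integers in $[\mu+1,\mu+d/2)$ take at least $d/8$ distinct values modulo $N$. One of them is therefore an atom $x=kN-i$ with $d/9\le i<N$. Say that arm $j$ \emph{escapes} if $T_j(n)>4s_i/\eta^2+1$.

Let $u_j$ be the distance from $\theta^*$ to the nearest peak of arm $j$, in grid units. Then $u_j\le i+d\le10i$. By \eqref{eq:G}, an arm that does not escape costs at most
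$$d\eta\,\frac{CL\ell^2}{i^2\eta^2}\le\frac{CL\ell^2}{(1+u_j)\eta}.$$
The shifts $jh/K$ are equally spaced over one period, so $\sum_j(1+u_j)^{-1}\le CK\ell/N$, whatever the value of $\theta^*$. The total cost of these arms is at most $CK\sqrt L\,\ell^4/\eta=Cn\eta$.

It remains to show that few arms escape. In terms of $T$, the window in \eqref{eq:window} has length $G_i/(2i^4\eta^2)\ge n/(4KL^{3/2})$, so it contains at least $V=n/(KL^2)$ integers. An arm that escapes is pulled at each of these values of $T$. One of the following must then occur.
\begin{itemize}
\item Its empirical mean exceeds $\mu+1$ for some $s\ge s_i$. By \eqref{eq:max} this has probability at most $e^{-\ell^2/2}$.
\item It is pulled at least $V/2$ times in the window with empirical mean at most $x$ and sample above $x$. By \eqref{eq:window} and Markov's inequality this has probability at most $2L^2e^{-\ell^2/10}$.
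\item It is pulled at least $V/2$ times with sample at most $x$. In such rounds $M_t\le\theta^*-50\eta$, so they are counted in $B(b)$. By \eqref{eq:low}, the expected number of arms to which this happens is at most $2KL^{-3}$.
\end{itemize}
The expected number of escaping arms is thus at most $3KL^{-3}$. For each of them, the pulls with $s<L^2$ cost at most $24NL^2/\eta$. Their total contribution is at most $72KN/(L\eta)\le n\eta$, which completes the proof.
\end{proof}

\end{document}
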